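# Incremental Uncertainty Estimation without Nets: A Short Proof of the HyperAgent Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

HyperAgent explores by sampling from a random factor of the posterior covariance, updated one observation at a time. Li, Xu and Luo showed that in $d$-dimensional linear contextual bandits with horizon $T$, a factor with $O(d\log T)$ columns attains the regret of Thompson sampling up to logarithmic factors. We give a short proof of their distribution-dependent regret bound, under a weaker condition on the number of columns. The hard step is to show that the factor stays accurate on data it helped to select. We observe that a fixed test vector rarely detects an error, whereas a spectral error is detected by a whole ellipsoid of test vectors. Comparing volumes then replaces the sequential Johnson–Lindenstrauss theorem, the separate analysis of the prior, and the discretization argument of the original proof.

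## 1 Introduction

An agent that learns from its own decisions needs a running estimate of what it does not know. Thompson sampling (TS) takes this estimate from a posterior distribution, which is expensive to maintain for large models. HyperAgent instead attaches one random vector to each observation and fits those vectors along with the rewards.

For linear rewards, Li, Xu and Luo [2024], henceforth LXL, justify this design with a regret bound, their Theorem 2. Its core is their Lemma 1: the fitted matrix $\mathbf A_t$ satisfies $\mathbf A_t\mathbf A_t^\top\approx\boldsymbol\Sigma_t$ at all times, where $\boldsymbol\Sigma_t$ is the posterior covariance. Classical random projection results do not apply, because each action depends on the earlier random vectors.

The existing proof of that lemma has three layers. The prior is handled by a Johnson–Lindenstrauss lemma and a net. Each fixed direction is handled by the sequential projection theorem of Li [2024], which is itself proved by stopping a martingale and tuning a Gaussian mixture. A second net then covers all directions, with a discretization error that involves the very operator norm being bounded.

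### 1.1 Key Contributions

- **Uncertainty estimation by volume.** We prove the lemma from one Chernoff bound and the volume of an ellipsoid (Appendix A). Test vectors range over a ball, so their lengths account for every scale of variance. No ratio has to be controlled, and the prior is treated as $d$ more observations.
- **Regret from a second moment.** A comparison of two independent indices turns the lemma into a regret bound (Theorem 1 and Appendix B). It needs no high-probability event for the indices. It covers finite and compact decision sets, fixed or varying, and every $\lambda>0$.
- **A smaller index dimension.** The requirement becomes $O(d+d\log(1+T/(\lambda d))+\log(1/\delta))$. In LXL, the term $\log(1/\delta)$ is multiplied by $d$.

Beyond textbook facts, we cite two results, both also used by LXL. One is the self-normalized bound behind ridge confidence sets. The other gives the optimism constant of the Cube distribution. Neither enters the proof of the lemma.

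## 2 Problem formulation and HyperAgent algorithm

### 2.1 Linear contextual bandits

Identify actions with their features in the Euclidean unit ball $\mathbb B^d$. In round $t\in[T]$, the agent sees a nonempty compact set $\mathcal X_t\subseteq\mathbb B^d$, which may depend on the past. It chooses $X_t\in\mathcal X_t$ and receives
$$Y_t=f^*(X_t)+\epsilon_t,\qquad f^*(x)=\langle x,\theta^*\rangle,\qquad \theta^*\in\mathbb B^d.$$
Given the observed history and $X_t$, the noise is 1-sub-Gaussian: the conditional mean of $e^{s\epsilon_t}$ is at most $e^{s^2/2}$ for all real $s$. The regret is
$$R(T)=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X_t}f^*(x)-f^*(X_t)\in[0,2].$$

Let $N\le\infty$ bound the cardinalities of the sets $\mathcal X_t$. Throughout, fix $\lambda>0$ and a failure probability $\delta\in(0,1/2]$, and write
$$L=d\log\Big(1+\frac{T}{\lambda d}\Big),\qquad \|x\|_{\mathbf B}^2=x^\top\mathbf Bx.$$

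### 2.2 Linear hypermodel and index sampling

HyperAgent uses three distributions on $\mathbb R^M$.

- The *reference distribution* $P_\zeta$ supplies the indices used to act.
- The *update distribution* $P_\xi$ is zero-mean and isotropic: $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$.
- The *perturbation distribution* $P_z$ is unit-norm and $M^{-1/2}$-sub-Gaussian:
$$\|z\|=1\ \text{a.s.},\qquad \mathbb E e^{\langle g,z\rangle}\le e^{\|g\|^2/(2M)}\quad\text{for all }g\in\mathbb R^M.\tag{1}$$

Every draw is independent of everything that precedes it. Initially $\mu_0=0$ and $\mathbf A_0=\lambda^{-1/2}\mathbf Z_0$, where the $d$ rows of $\mathbf Z_0$ are drawn from $P_z$. After observing $Y_t$, the agent draws $z_t\sim P_z$ and lets $(\mu_t,\mathbf A_t)$ minimize
$$\sum_{s=1}^t\mathbb E_{\xi\sim P_\xi}\big(\langle X_s,\mu+\mathbf A\xi\rangle-Y_s-\langle z_s,\xi\rangle\big)^2+\lambda\|\mu\|^2+\lambda\|\mathbf A-\mathbf A_0\|_F^2.\tag{2}$$
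This is the objective of LXL, Appendix D.1, at unit perturbation level. Put
$$\mathbf V_t=\boldsymbol\Sigma_t^{-1}=\lambda I+\sum_{s=1}^tX_sX_s^\top,\qquad \beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log\det(\mathbf V_{t-1}/\lambda)}.$$
Since $\operatorname{tr}\mathbf V_t\le\lambda d+T$, the AM–GM inequality gives
$$\log\det(\mathbf V_t/\lambda)\le L\qquad(0\le t\le T).\tag{3}$$

In round $t$, the agent draws $\zeta_t\sim P_\zeta$ and plays a maximizer over $\mathcal X_t$ of $\tilde f_t(\cdot,\zeta_t)$, where
$$\tilde f_t(x,\zeta)=\langle x,\mu_{t-1}+2\beta_t\mathbf A_{t-1}\zeta\rangle.\tag{4}$$
Ties are broken by a fixed measurable rule. The multiplier $2\beta_t$ is the one used in LXL's proof; see Remark 3.

## 3 Theoretical analysis

We begin with a bound for any agent that acts greedily on a function $\tilde f_t(\cdot,\zeta_t)$ of a fresh index. Let $\mathcal F_t$ record everything before $\zeta_t$ is drawn, including $\mathcal X_t$ and past perturbations. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. The functions $\tilde f_t,w_t,\kappa_t$ below are determined by $\mathcal F_t$. We keep LXL's names for the two conditions, but state the first in mean square.

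**Definition 1 (Reasonableness).** Round $t$ is *$\rho$-reasonable with width $w_t\ge0$* if there is a function $\kappa_t\ge1$ such that $\mathbb E_t[\kappa_t(\zeta_t)^2]\le\rho^2$ and
$$|\tilde f_t(x,\zeta)-f^*(x)|\le\kappa_t(\zeta)\,w_t(x)\quad\text{for all }x\in\mathcal X_t\text{ and all }\zeta.$$

**Definition 2 (Optimism).** For $p>0$, round $t$ is *$p$-optimistic* if
$$\mathbb P_t\Big(\max_{x\in\mathcal X_t}\tilde f_t(x,\zeta_t)\ge\max_{x\in\mathcal X_t}f^*(x)\Big)\ge p.$$

**Theorem 1 (General regret bound).** *In a round satisfying both definitions,*
$$\mathbb E_t r_t\le\frac{3\rho}{p}\sqrt{\mathbb E_t\big[(w_t(X_t)\wedge2)^2\big]}.$$

*Proof.* Condition on $\mathcal F_t$ and drop the subscript $t$. Let $\zeta'$ be an independent copy of $\zeta$, and mark the quantities computed from it with a prime. On the event $O'$ that $\zeta'$ is optimistic,
$$\begin{aligned}\max f^*\le\tilde f(X',\zeta')&\le\tilde f(X',\zeta)+(\kappa+\kappa')w(X')\\&\le\tilde f(X,\zeta)+(\kappa+\kappa')w(X')\\&\le f^*(X)+\kappa w(X)+(\kappa+\kappa')w(X').\end{aligned}$$
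Because $r\le2$ and $\kappa,\kappa'\ge1$, the resulting bound on $r$ remains true with $\bar w=w\wedge2$ in place of $w$:
$$r\,\mathbf 1_{O'}\le\kappa\bar w(X)+\kappa\bar w(X')+\kappa'\bar w(X').$$
By independence, the left side has mean at least $p\,\mathbb Er$. By Cauchy–Schwarz, each term on the right has mean at most $\rho\sqrt{\mathbb E[\bar w(X)^2]}$. ∎

### 3.1 Application to linear HyperAgent

**Proposition 1 (Closed-form update).** *The minimizer of (2) is*
$$\mu_t=\boldsymbol\Sigma_t\sum_{s=1}^tX_sY_s,\qquad \mathbf A_t=\boldsymbol\Sigma_t\mathbf S_t,\qquad\text{where }\ \mathbf S_t=\sqrt\lambda\,\mathbf Z_0+\sum_{s=1}^tX_sz_s^\top.$$

The calculation is in Appendix C. The next lemma contains the main difficulty.

**Lemma 1 (Incremental uncertainty estimation).** *Let $\mathcal G_t$ be the event $\tfrac12\boldsymbol\Sigma_t\preceq\mathbf A_t\mathbf A_t^\top\preceq\tfrac32\boldsymbol\Sigma_t$. Then*
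$$\mathbb P(\mathcal G_t\text{ fails for some }0\le t\le T)\le2\cdot8^d\,e^{L/2-M/160}.$$
*In particular, this probability is at most $\delta/8$ when*
$$M\ge160\Big(d\log8+\frac L2+\log\frac{16}\delta\Big).\tag{5}$$

**Remark 1 (Why the proof is shorter).** The earlier proof controls the relative error $u^\top(\mathbf S_t\mathbf S_t^\top-\mathbf V_t)u/u^\top\mathbf V_tu$ for unit vectors $u$. The denominator is random, which calls for a mixture bound. It also varies with $u$, which calls for a continuity estimate. We keep only the numerator, let $u$ have any length, and stop before the denominator exceeds 1. Appendix A gives the whole argument.

The reference distribution enters the regret through two numbers:
$$\rho(P_\zeta)=1+\sup_U\Big(\mathbb E\sup_{v\in U}\langle v,\zeta\rangle^2\Big)^{1/2},\qquad p(P_\zeta)=\inf_{\|v\|=1}\mathbb P(\langle v,\zeta\rangle\ge1).$$
Here $U$ ranges over nonempty sets of at most $N$ unit vectors in $\mathbb R^M$. We assume $\rho(P_\zeta)<\infty$ and $p(P_\zeta)>0$.

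**Proposition 2.** *On the $\mathcal F_t$-measurable event*
$$\mathcal E_t=\mathcal G_{t-1}\cap\big\{\|\mu_{t-1}-\theta^*\|_{\mathbf V_{t-1}}\le\sqrt2\,\beta_t\big\},$$
*round $t$ is $p(P_\zeta)$-optimistic and $\rho(P_\zeta)$-reasonable, with a width satisfying $w_t(x)\le\sqrt6\,\beta_t\|x\|_{\boldsymbol\Sigma_{t-1}}$.*

| $P_\zeta$ | $\rho(P_\zeta)$ is at most | $p(P_\zeta)$ is at least |
|---|---|---|
| Gaussian $\mathcal N(0,I_M)$ | $1+\min\{\sqrt M,\,2\sqrt{\log 2N}\}$ | $1/10$ |
| Sphere $\mathcal U(\sqrt M\,\mathbb S^{M-1})$ | $1+\min\{\sqrt M,\,2\sqrt{\log 2N}\}$ | $1/10$ |
| Cube $\mathcal U(\{\pm1\}^M)$ | $1+\min\{\sqrt M,\,2\sqrt{\log 2N}\}$ | $7/64$ |
| Coord $\mathcal U(\{\pm\sqrt M e_i\}_{i\in[M]})$ | $1+\sqrt M$ | $1/(2M)$ |

*Table 1: The two coefficients, verified in Appendix D. LXL also list a sparse distribution, for which they claim no value of $p$ and hence no regret bound.*

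**Theorem 2 (Distribution-dependent regret bound).** *In the setting of Section 2, suppose (5) holds, and let $\beta=\max_{t\in[T]}\beta_t$. With probability at least $1-\delta$,*
$$R(T)\le15\,\frac{\rho(P_\zeta)}{p(P_\zeta)}\,\beta\left(\sqrt{dT\log\Big(1+\frac T{\lambda d}\Big)}+\sqrt{\frac{T}{1\vee\lambda}\log\frac8\delta}\right).\tag{6}$$

Proposition 2 and Theorem 2 are proved in Appendix B.

**Remark 2 (Recovering LXL's statement).** LXL assume
$$M\ge320\Big(d\log\frac{1+48\sqrt{1+T/\lambda}}\delta+\log(1+T/\lambda)\Big).$$
The right side is at least $160(2d\log48+L+2\log(1/\delta))$, so their condition implies (5).

Their bound has the same first square root as (6), and its second is $\sqrt{(T/\lambda)\log(T/(\lambda\delta))}$. If $T\ge\lambda$, our second square root is at most twice theirs, since $\log(8/\delta)\le4\log(1/\delta)$. If $T<\lambda$, then $L\ge T/(2\lambda)$, so $R(T)\le2T\le3\beta\sqrt{TL}$ and no second term is needed.

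LXL specify $\rho$ only up to an absolute constant, which absorbs our numerical factors. Each ratio $\rho/p$ in Table 1 is at most a constant times theirs. For fixed $\lambda,\delta$ and $M=\Theta(d\log T)$ satisfying (5), the first three rows give regret $O((d\log T)^{3/2}\sqrt T)$ on compact sets and $O(d\sqrt{T\log N}\log T)$ on finite sets. Coord gives $O((d\log T)^{5/2}\sqrt T)$. These are the rates in LXL.

**Remark 3 (The multiplier).** LXL print the multiplier $\beta_t$ in their Eq. (6), but prove optimism with $2\beta_t$ in their Appendix C.2. Their values of $p$ belong to the latter, so we adopt it in (4). Appendix D.2 shows that the printed multiplier also works for Gaussian, Sphere and Cube indices, with different absolute constants. For Coord indices with the printed multiplier, neither their argument nor ours gives a bound.

## 4 Related works

**Incremental uncertainty estimation.** The algorithm, the regret theorem and the covariance lemma are due to LXL. The later version of their paper [Li et al., 2025] still combines sequential projection with a variance-aware net. The martingale identity (7) below, and the idea of stopping it at the first large error, come from Li [2024].

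For ensemble sampling, Janz et al. [2024] prove an analogous singular value bound from an initialization lemma, a fixed-direction bound, a Lipschitz estimate and a net. Janz et al. [2026] obtain the TS rate for Gaussian ensemble sampling through a Brownian embedding. Hwang and Oh [2026] reduce the ensemble size by refreshing the perturbations. These last two analyses concern different algorithms, and both also pass through nets.

**Averaging in place of covering.** Bounding a random polynomial by showing that it is nearly maximal on a set of substantial measure goes back to Salem and Zygmund [1954]. Related averaging underlies the method of mixtures [Abbasi-Yadkori et al., 2011] and PAC-Bayesian bounds for sample covariances [Oliveira, 2016; Zhivotovskiy, 2024]. Ziemann [2024] obtains the determinant in a self-normalized vector inequality as a ratio of ellipsoid volumes. Our contribution is to apply this principle to the quadratic error of the adaptive factor, stopped at a fixed variance level.

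**Randomized optimism.** The use of a constant probability of optimism follows Agrawal and Goyal [2013]. Comparison with an independent optimistic sample follows Abeille and Lazaric [2017]. Second-moment forms of such arguments appear in Hamidi and Bayati [2020]. Theorem 1 is a compact combination of these ideas.

## 5 Conclusion and future directions

HyperAgent's factor stays accurate because any spectral error would be visible from a set of test vectors too large to occur by chance. Together with a short optimism argument, this gives the distribution-dependent regret bound. It would be interesting to know whether a volume argument can also replace the nets used to count optimistic members in ensemble sampling.

# Appendix

## A Incremental uncertainty estimation: proof of Lemma 1

Use the familiar view of a ridge prior as $d$ earlier observations. For $i\in[d]$, set $X_{i-d}=\sqrt\lambda\,e_i$ and let $z_{i-d}^\top$ be row $i$ of $\mathbf Z_0$. The formulas
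$$\mathbf V_t=\sum_{s=1-d}^tX_sX_s^\top,\qquad\mathbf S_t=\sum_{s=1-d}^tX_sz_s^\top$$
agree with the earlier ones for $t\ge0$ and extend them to $t\ge-d$. Each $z_t$ is independent of $\mathcal P_t=\sigma(X_s,\,s\le t;\ z_s,\,s<t)$.

Put $\mathbf D_t=\mathbf S_t\mathbf S_t^\top-\mathbf V_t$. Call $u\in\mathbb R^d$ a *witness* if
$$u^\top\mathbf V_tu\le1\quad\text{and}\quad|u^\top\mathbf D_tu|>\tfrac14\qquad\text{for some }0\le t\le T.$$
Since $\mathbf V_t\succeq\lambda I$ at these times, the random set $W$ of witnesses lies in the fixed ball $K=\lambda^{-1/2}\mathbb B^d$.

**A fixed vector is rarely a witness.** Fix $u$, and write $c_t=u^\top\mathbf V_tu$ and $q_t=u^\top\mathbf D_tu$. Both vanish at $t=-d$, and $c_t$ is nondecreasing. Let $g_t=2\langle u,X_t\rangle\mathbf S_{t-1}^\top u$. Expanding $\|\mathbf S_t^\top u\|^2$ and using $\|z_t\|=1$ gives
$$q_t-q_{t-1}=\langle g_t,z_t\rangle,\qquad\|g_t\|^2=4(c_t-c_{t-1})(c_{t-1}+q_{t-1}).\tag{7}$$
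Let $J_t$ be the indicator that $c_t\le1$ and $|q_s|\le1/4$ for all $s<t$. Then $J_tg_t$ is $\mathcal P_t$-measurable. With sums over $1-d\le t\le T$,
$$\sum_tJ_t\|g_t\|^2\le5\sum_tJ_t(c_t-c_{t-1})\le5.$$
Set $Q=\sum_tJ_t\langle g_t,z_t\rangle$. For every real $\eta$, successive conditioning and (1) give
$$\mathbb E\exp\Big(\eta Q-\frac{\eta^2}{2M}\sum_tJ_t\|g_t\|^2\Big)\le1,\qquad\text{so}\qquad\mathbb Ee^{\eta Q}\le e^{5\eta^2/(2M)}.$$
If $u$ is a witness, let $\tau$ be the first index with $|q_\tau|>1/4$. Then $c_\tau\le1$, so $J_t=1$ exactly for $t\le\tau$, and $Q=q_\tau$. The Chernoff bound with $\eta=\pm M/20$ yields
$$\mathbb P(u\in W)\le\mathbb P(|Q|>1/4)\le2e^{-M/160}.\tag{8}$$

**A failure has an ellipsoid of witnesses.** Suppose $\mathcal G_t$ fails. Since $\mathbf A_t=\mathbf V_t^{-1}\mathbf S_t$, the symmetric matrix
$$\mathbf H=\mathbf V_t^{-1/2}\mathbf D_t\mathbf V_t^{-1/2}=\mathbf V_t^{1/2}\mathbf A_t\mathbf A_t^\top\mathbf V_t^{1/2}-I$$
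has operator norm $\|\mathbf H\|>1/2$. Let $h$ be a unit eigenvector whose eigenvalue has modulus $\|\mathbf H\|$.

Every $y\in\frac78h+\frac18\mathbb B^d$ has $\|y\|\le1$. It decomposes as $y=ah+y_\perp$, with $y_\perp\perp h$, $a\ge3/4$ and $\|y_\perp\|\le1/8$. The cross term in $y^\top\mathbf Hy$ vanishes, so
$$|y^\top\mathbf Hy|\ge\|\mathbf H\|\,(a^2-\|y_\perp\|^2)\ge\tfrac{35}{64}\|\mathbf H\|>\tfrac14.$$
Thus $\mathbf V_t^{-1/2}y$ is a witness for every such $y$. By (3),
$$\operatorname{vol}(W)\ge8^{-d}(\det\mathbf V_t)^{-1/2}\operatorname{vol}(\mathbb B^d)\ge8^{-d}e^{-L/2}\operatorname{vol}(K).\tag{9}$$

**Comparing volumes.** By (9), Fubini's theorem and (8),
$$8^{-d}e^{-L/2}\,\mathbb P(\text{some }\mathcal G_t\text{ fails})\le\frac{\mathbb E\operatorname{vol}(W)}{\operatorname{vol}(K)}=\frac1{\operatorname{vol}(K)}\int_K\mathbb P(u\in W)\,du\le2e^{-M/160}.\qquad∎$$

The same proof applies to any positive definite prior covariance $\boldsymbol\Sigma_0$, with $\mathbf A_0=\boldsymbol\Sigma_0^{1/2}\mathbf Z_0$. Take the columns of $\boldsymbol\Sigma_0^{-1/2}$ as the first $d$ features, $K=\boldsymbol\Sigma_0^{1/2}\mathbb B^d$, and $\lambda=1/\|\boldsymbol\Sigma_0\|$ in $L$.

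## B Regret analysis

Write $\rho=\rho(P_\zeta)$ and $p=p(P_\zeta)$.

### B.1 Proof of Proposition 2

Let $w_t(x)=2\beta_t\|\mathbf A_{t-1}^\top x\|$. On $\mathcal E_t$, Cauchy–Schwarz and the two sides of $\mathcal G_{t-1}$ give
$$|\langle x,\mu_{t-1}-\theta^*\rangle|\le\sqrt2\,\beta_t\|x\|_{\boldsymbol\Sigma_{t-1}}\le w_t(x)\le\sqrt6\,\beta_t\|x\|_{\boldsymbol\Sigma_{t-1}}.$$
Let $v_x$ be the unit vector along $\mathbf A_{t-1}^\top x$, or $e_1$ if that vector is zero. By (4),
$$\tilde f_t(x,\zeta)-f^*(x)=\langle x,\mu_{t-1}-\theta^*\rangle+w_t(x)\langle v_x,\zeta\rangle.$$
Reasonableness follows with $\kappa_t(\zeta)=1+\sup_{x\in\mathcal X_t}|\langle v_x,\zeta\rangle|$, whose conditional $L^2$ norm is at most $\rho$.

At an optimal action $x^*$, the last display is nonnegative whenever $\langle v_{x^*},\zeta_t\rangle\ge1$. This has conditional probability at least $p$, since $\zeta_t$ is independent of $\mathcal F_t$. ∎

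### B.2 Proof of Theorem 2

**Fact 1** [Abbasi-Yadkori et al., 2011, Theorem 1]. *Relative to some filtration, let $x_t\in\mathbb R^d$ be predictable, and let $\epsilon_t$ be adapted and conditionally 1-sub-Gaussian. Put $\mathbf U_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\Big\|\sum_{s\le t}\epsilon_sx_s\Big\|_{\mathbf U_t^{-1}}^2\le2\log(1/\alpha)+\log\det(\mathbf U_t/\lambda)\quad\text{for all }t.$$

**Conditional regret.** We have $\mathbf V_t(\mu_t-\theta^*)=\sum_{s=1}^t\epsilon_sX_s-\lambda\theta^*$ and $\|\lambda\theta^*\|_{\boldsymbol\Sigma_t}\le\sqrt\lambda$. Fact 1 with $\alpha=\delta^2$ therefore gives $\|\mu_{t-1}-\theta^*\|_{\mathbf V_{t-1}}\le\sqrt2\beta_t$ for all $t$, except with probability $\delta^2$. By Lemma 1, all the events $\mathcal E_t$ hold except with probability $\delta^2+\delta/8$.

Set $b_t=1\wedge\|X_t\|^2_{\boldsymbol\Sigma_{t-1}}$. Since $\beta_t\ge1$, on $\mathcal E_t$ we have $(w_t(X_t)\wedge2)^2\le6\beta_t^2b_t$. When all $\mathcal E_t$ hold, Theorem 1 and Cauchy–Schwarz give
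$$\sum_t\mathbb E_tr_t\le3\sqrt6\,\frac\rho p\,\beta\sqrt{T\sum_t\mathbb E_tb_t}.\tag{10}$$

**Removing the expectations.** Let $\ell=\log(8/\delta)$ and $\Lambda=1\vee\lambda$. Since $r_t\in[0,2]$, the Azuma–Hoeffding inequality gives, except with probability $\delta/8$,
$$R(T)\le\sum_t\mathbb E_tr_t+\sqrt{2T\ell}.\tag{11}$$

The usual elliptical potential calculation, with (3), gives
$$\sum_tb_t\le2\sum_t\log\big(1+\|X_t\|^2_{\boldsymbol\Sigma_{t-1}}\big)=2\log\det(\mathbf V_T/\lambda)\le2L.$$
Also $\Lambda b_t\in[0,1]$, and $e^{-s}\le1-s/2$ on $[0,1]$. Hence $\mathbb E_te^{-\Lambda b_t}\le e^{-\Lambda\mathbb E_tb_t/2}$, so $\exp\big(\Lambda\sum_t(\frac12\mathbb E_tb_t-b_t)\big)$ has mean at most 1. By Markov's inequality, except with probability $\delta/8$,
$$\sum_t\mathbb E_tb_t\le2\sum_tb_t+\frac{2\ell}\Lambda\le4L+\frac{2\ell}\Lambda.\tag{12}$$

Combining (10)–(12), and using $\beta\ge\sqrt\Lambda$ and $\rho/p\ge1$, we obtain
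$$R(T)\le\frac\rho p\,\beta\Big(6\sqrt6\,\sqrt{TL}+(6\sqrt3+\sqrt2)\sqrt{T\ell/\Lambda}\Big).$$
Both constants are below 15. The total failure probability is at most $\delta^2+3\delta/8\le7\delta/8$. ∎

## C Derivation of the closed-form update

Zero mean and isotropy give $\mathbb E(a+\langle g,\xi\rangle)^2=a^2+\|g\|^2$. So (2) splits into two ridge objectives:
$$\Big[\sum_{s=1}^t(\langle X_s,\mu\rangle-Y_s)^2+\lambda\|\mu\|^2\Big]+\Big[\sum_{s=1}^t\|\mathbf A^\top X_s-z_s\|^2+\lambda\|\mathbf A-\mathbf A_0\|_F^2\Big].$$
Their normal equations are $\mathbf V_t\mu=\sum_{s=1}^tX_sY_s$ and $\mathbf V_t\mathbf A=\lambda\mathbf A_0+\sum_{s=1}^tX_sz_s^\top=\mathbf S_t$. This proves Proposition 1. ∎

## D Concentration and anti-concentration

Throughout, $v$ is a unit vector and $g\sim\mathcal N(0,I_M)$. We assume (5), which forces $M>880$.

### D.1 The entries of Table 1

**Concentration.** All four distributions have $\mathbb E\|\zeta\|^2=M$, so $\rho\le1+\sqrt M$.

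For the first three, $\langle v,\zeta\rangle$ is 1-sub-Gaussian. This is standard for Gaussian and Cube. For Sphere, write $\zeta=\sqrt Mg/\|g\|$. Odd moments vanish. Independence of $\zeta$ and $\|g\|$, followed by Jensen's inequality, bounds the even moments:
$$\mathbb E\langle v,\zeta\rangle^{2k}=\frac{M^k\,\mathbb Eg_1^{2k}}{\mathbb E\|g\|^{2k}}\le\mathbb Eg_1^{2k}.$$
If $Z$ is 1-sub-Gaussian and $G$ is an independent standard normal, then $\mathbb Ee^{Z^2/4}=\mathbb Ee^{GZ/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2$. For finite $N$, Jensen's inequality now gives $\mathbb E\max_{v\in U}\langle v,\zeta\rangle^2\le4\log(\sqrt2N)$.

**Anti-concentration.**

- *Gaussian and Sphere.* The variable $\langle v,\zeta\rangle$ is symmetric with density at most $1/\sqrt{2\pi}$. For Sphere, the maximum density is $\Gamma(\frac M2)/(\sqrt{\pi M}\,\Gamma(\frac{M-1}2))$, and the bound follows from $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. Hence $p\ge\frac12-\frac1{\sqrt{2\pi}}>\frac1{10}$.
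- *Cube.* Hollom and Portier [2023] prove that $\mathbb P(|\langle v,\zeta\rangle|\ge1)\ge7/32$ for every unit $v$ and independent uniform signs $\zeta_i$. Symmetry gives $p\ge7/64$. The entry $7/32$ in LXL's table is the two-sided value.
- *Coord.* Some coordinate of $v$ has modulus at least $M^{-1/2}$, so at least one of the $2M$ outcomes has $\langle v,\zeta\rangle\ge1$.

### D.2 The multiplier $\beta_t$

This subsection supports Remark 3 and is not needed for Theorem 2. Replacing $2\beta_t$ by $\beta_t$ in (4) is the same as replacing $\zeta$ by $\zeta/2$. This does not increase $\rho$, so it remains to bound $\mathbb P(\langle v,\zeta\rangle\ge2)$ below by an absolute constant.

**Gaussian and Sphere.** For Gaussian, this probability is $\mathbb P(g_1\ge2)$. For Sphere, the independent events $g_1\ge3$ and $\sum_{i\ge2}g_i^2\le2M$ together imply $\sqrt Mg_1/\|g\|\ge2$. By Markov's inequality, the probability is at least $\mathbb P(g_1\ge3)/2$.

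**Cube.** We first show that the directions $v_x$ in Appendix B.1 have small coordinates. For each $j\in[M]$, apply Fact 1 to the extended sequence of Appendix A, with noise $\sqrt Mz_{s,j}$ and $\alpha=\delta/(8M)$. Use $\mathbf V_t+\lambda I\preceq2\mathbf V_t$ and (5). Except with probability $\delta/8$, for all $j$ and $0\le t\le T$,
$$\|\mathbf S_te_j\|^2_{\boldsymbol\Sigma_t}\le\frac2M\Big(2\log\frac{8M}\delta+d\log2+L\Big)\le\frac{4\log M}M+\frac1{40}<\frac18.$$
Add these inequalities at time $t-1$ to the event $\mathcal E_t$. The total failure probability in Appendix B.2 is then at most $\delta$. On the new event,
$$\|\mathbf A_{t-1}^\top x\|_\infty\le\|x\|_{\boldsymbol\Sigma_{t-1}}/\sqrt8\le\tfrac12\|\mathbf A_{t-1}^\top x\|.$$
Optimism is automatic if $x^*=0$, so only unit vectors with $\|v\|_\infty\le1/2$ matter.

For such a $v$, start with singleton blocks of coordinates. Repeatedly merge two blocks if the restriction of $v$ to their union has squared norm at most $1/4$. At most seven blocks remain, since four disjoint pairs would have total squared norm above 1. Each restriction $v_B$ has norm at most $1/2$, so $\sum_B\|v_B\|\ge2\sum_B\|v_B\|^2=2$. The events $\langle v_B,\zeta\rangle\ge\|v_B\|$ are independent, and each has probability at least $7/64$. Therefore $\mathbb P(\langle v,\zeta\rangle\ge2)\ge(7/64)^7$. ∎
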